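# Selecting Low-Level Feedback with Noisy Policy Gradients and Approximate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what policy gradient training does to the feedback controller embedded in a policy. Westenbroek, Levy and Fridovich-Keil estimate gradients by evaluating an approximate model's derivatives along real trajectories. Their strongest guarantees require a controller that stabilizes both the robot and the model, yet they also train that controller's gains. On a tracking task with a fixed start, the reward does not determine these gains. We show that vanishing noise in the reward does, and we identify the outcome. With accurate derivatives and step size $\eta$, training near an optimal feedforward input converges to the minimum-entropy $\mathcal H_\infty$ controller at level $\sqrt{2/\eta}$. This limit persists under a model error whose permitted size is independent of the horizon. For single-input, time-invariant systems with matched model error of any size, the only possible long-horizon limit, among gains for which learning contracts, is the gain that permits the largest step size. We prove that this gain attracts under an explicit condition, and always for scalar systems. By contrast, learning waypoints in place of feedforward inputs can erase the feedback.

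## 1 Introduction

Policy gradients become unreliable when small changes to a policy compound over a long horizon. Westenbroek, Levy and Fridovich-Keil [1] address this by building a tracking controller into the policy. If the real and modeled closed loops are both exponentially stable, the bias and variance of their estimator, and the Hessian of the objective, grow only polynomially with the horizon.

Their analysis assumes this stability for every policy parameter. Their experiments, however, learn corrections to the controller's gains as well as to its reference. The algorithm is therefore free to alter the property on which it relies. *Which low-level controller does training select?*

Reward maximization cannot answer this question. Once the robot follows the reference exactly, the feedback is inactive and every gain is optimal. We show that noise in the updates breaks the tie. Our contributions are:

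- We derive the slow drift of the gains for nonlinear dynamics, a fixed step size and an inaccurate model. On the scalar example of [1], this drift can remove the stabilizing feedback.
- For additive feedforward inputs and accurate derivatives, we prove convergence to an explicit $\mathcal H_\infty$ controller, although the robot is never disturbed and the reward contains no robustness term. A nearby controller attracts when the model is slightly wrong, uniformly in the horizon.
- For large matched errors in single-input systems, we solve for the equilibrium exactly. It is the controller that maximizes the step-size margin of the learning algorithm itself. In the scalar case, it also minimizes the decay factor $\alpha$ in the main theorem of [1].

## 2 Related Work

Estimators that propagate model derivatives along real trajectories appear in [1, 2, 3] and in iterative learning control. Owens, Hätönen and Daley [4] give positive-real conditions for monotone convergence of such updates, and our step-size margin is a condition of this kind. Later work treats constraints [5] and nonconvex stochastic objectives [6]. These results do not select among equally optimal feedback gains. Noise-driven parameter drift is also a classical failure mode in adaptive control [7].

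The closest work concerns label noise in supervised learning [8, 9, 10]. For exact gradients, Damian, Ma and Lee [9] show that training reaches approximate stationary points of the loss plus a multiple of $-\log\det(I-\frac\eta2\nabla^2\mathrm{Loss})$. In control, log-determinant costs underlie risk-sensitive and minimum-entropy design [11, 12]. Zhang et al. [13] compute their finite-horizon gradients and prove convergence of policy methods that are given the robust objective explicitly. Our Theorem 1 identifies these two functionals and proves convergence of the iterates; neither the regularizer nor the controller is new. Theorems 2 and 3 concern updates that are not gradients, to which the regularizer of [9] does not apply.

Razin et al. [14] study implicit bias in underdetermined LQR with noiseless, exact gradients. There, the quality of the learned gain depends on the states visited during training. In our Theorem 1 the limit is independent of the initial values of the trained gains.

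## 3 Problem Formulation

The real system and the model are
$$x_{t+1}=F(x_t,u_t),\qquad x_{t+1}=\hat F(x_t,u_t),$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $F,\hat F\in C^2$. The task is to follow a reference $\{x_t^*\}_{t=0}^T$ from $x_0=x_0^*$. We assume that some unknown input sequence $u^*$ produces this reference on the real system. Writing $y_t=x_t-x_t^*$, we use the policy
$$u_t=v_t+K_ty_t,\qquad \theta=(v,K).\tag{1}$$
Some gains may be held fixed, or one gain may be shared across time. The reward is $-\frac12|r(\theta)|^2$, where
$$r(\theta)=\big(y_1,\dots,y_T,\ \sqrt\rho K_0y_0,\dots,\sqrt\rho K_{T-1}y_{T-1}\big).$$
The weight $\rho\ge0$ penalizes feedback effort, and $\rho=0$ gives a state-only reward as in [1]. The policy $(u^*,K)$ is optimal for every $K$.

Let $\hat J(\theta)$ be the Jacobian of $r$ computed by the chain rule along the real trajectory, with the derivatives of $\hat F$ replacing those of $F$. We run Algorithm 1 of [1] with one rollout per update and noisy scoring:
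$$\theta^{k+1}=\theta^k-\eta\,\hat J(\theta^k)^\top\big(r(\theta^k)+\sigma_k\xi^k\big).\tag{2}$$
The $\xi^k$ are i.i.d. and bounded, with mean zero and identity covariance. For $\rho=0$, this jitters the targets against which a completed rollout is scored. We assume
$$\tau_k:=\sum_{j<k}\sigma_j^2\to\infty,\qquad \delta^3:=|v^0-u^*|^3+\sum_k\sigma_k^3<\infty,$$
as holds for $\sigma_k=\sigma(k+1)^{-2/5}$ with $\sigma>0$.

*With high probability* will mean with probability at least $1-C\delta^4$. The constant $C$ may depend on the problem, $T$, $\eta$, $K^0$ and any stated tolerance, but not on $v^0$ or the noise schedule. Our results thus describe training once tracking has nearly been learned.

## 4 Approximating the Motion of the Gains with a Deterministic Drift

**Structure of the Update:** Let $A_t,B_t$ and $\hat A_t,\hat B_t$ be the derivatives of $F$ and $\hat F$ at $(x_t^*,u_t^*)$. Put $e=v-u^*$ and $A_t^{cl}=A_t+B_tK_t$. To first order,
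$$y_{t+1}=A_t^{cl}y_t+B_te_t,\qquad y_0=0.\tag{3}$$
This system defines linear maps $G_K:e\mapsto r$ and $Y_K:e\mapsto(y_0,\dots,y_{T-1})$, and transition matrices $\Phi_{t,s}=A^{cl}_{t-1}\cdots A^{cl}_s$. Hats denote the same objects for the model.

The noiseless, linearized update of $e$ is $I-\eta H_K$, where $H_K=\hat G_K^\top G_K$. We call $K$ *admissible* if this update has spectral radius below one. With such a gain held fixed, unit noise gives $e$ the stationary covariance $\Sigma_K$ solving
$$\mathcal L_K(\Sigma_K)=\eta^2\hat G_K^\top\hat G_K,\qquad \mathcal L_K(X):=X-(I-\eta H_K)X(I-\eta H_K)^\top.$$
The update of the gains is quadratic in these fluctuations. With $\mathbf K=\operatorname{diag}(K_t)$, define
$$f_t(K)=-\eta\big[(H_K+\rho\mathbf KY_K)\Sigma_KY_K^\top\big]_{tt}.\tag{4}$$
The *drift* $f$ collects the blocks $f_t$ of the trained gains. For a shared gain it is their sum.

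**Proposition 1.** *Let $K^0$ be admissible, and let $K(\tau)$ solve $\dot K=f(K)$ from $K^0$ within the admissible set.*

*(a) If the solution exists on $[0,\bar\tau]$, then for each $\epsilon>0$, with high probability $\max_{\tau_k\le\bar\tau}|K^k-K(\tau_k)|\le\epsilon$.*

*(b) If it converges to an admissible, asymptotically stable zero $K^\infty$ of $f$, then $\theta^k\to(u^*,K^\infty)$ with high probability.*

*(c) Almost surely, if $\theta^k\to(u^*,K^\infty)$ with $K^\infty$ admissible, then $f(K^\infty)=0$.*

*(d) If $\hat A_t=A_t$ and $\hat B_t=B_t$, then $f=-\frac\eta2\nabla V$, where*
$$V(K)=-\log\det\big(I-\tfrac\eta2G_K^\top G_K\big).\tag{5}$$

All proofs are in Appendix A.

**Remark 1.** In (3), the error in the learned feedforward acts as an input disturbance. Accordingly, (5) has two readings. It is the regularizer of [9], and it is also, up to scale, the finite-horizon $\mathcal H_\infty$ entropy [12] at level $\gamma=\sqrt{2/\eta}$.

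## 5 Eroding Gains: A Key Challenge for Learned Waypoints

**Running Example:** Following [1], take $F=ax+bu$ and $\hat F=\hat ax+\hat bu$ with $b,\hat b>0$. Let $\rho=0$ and $x^*=0$. That paper embeds feedback through the policy $u_t=\kappa(v_t-x_t)$, where the $v_t$ are learned waypoints. Suppose that $\kappa$ is trained too. The proof of Proposition 1 covers this policy, with $e=v$ and with $G_\kappa$ the map from waypoints to states.

**Proposition 2.** *Let the model be exact and $-1<a\le1$. Let $\kappa^0>0$ be stabilizing and admissible. For every $\epsilon>0$, with high probability some iterate satisfies $0<\kappa^k<\epsilon$.*

The gain multiplies the waypoint error, so a weaker controller makes the objective flatter. For an integrator ($a=1$), the basic element of the kinematic models in [1], training pushes the closed-loop pole arbitrarily close to $1$. This happens with a perfect model and a stabilizing initialization.

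## 6 Selecting the Low-Level Feedback through Training

The additive policy (1) behaves very differently.

**Running Example:** Use $u_t=v_t+Kx_t$, with $a=2$, $\hat a=0.8$ and $b=\hat b=1$. The best regulator for the model, $K=-0.8$, leaves the robot unstable. The best regulator for the robot, $K=-2$, makes the model unstable, so the backward pass explodes. Theorem 3 below shows that over long horizons training selects
$$K^\dagger=-\frac{a+\hat a}{b+\hat b}=-1.4.$$
The two closed-loop poles are then $\pm0.6$. In general, this formula minimizes $\max\{|a+bK|,|\hat a+\hat bK|\}$, which is the factor $\alpha$ governing the bounds in [1].

### 6.1 Accurate and Nearly Accurate Derivatives

**Assumption 1.** For constants $L,\ell$, we have $\|A_t\|,\|B_t\|\le L$ and $B_t^\top B_t\succeq I/L$, and every $\ell$-step reachability Gramian of $(A_t,B_t)$ is at least $I/L$. The gains with $t\ge\ell$ are trained separately. The earlier gains, which may not see errors in every direction, are fixed and have norm at most $L$.

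**Theorem 1.** *Let Assumption 1 hold, with $\hat A_t=A_t$ and $\hat B_t=B_t$. Then $K$ is admissible exactly when $\|G_K\|<\sqrt{2/\eta}$. From every admissible $K^0$, with high probability $\theta^k\to(u^*,K^\star)$, where $K^\star$ is the unique minimizer of (5). With $c=1-\eta\rho/2$ and $P_T=I$, it is given for $t\ge\ell$ by*
$$\begin{aligned}K_t^\star&=-(\rho I+cB_t^\top P_{t+1}B_t)^{-1}B_t^\top P_{t+1}A_t,\\ P_t&=I+A_t^\top P_{t+1}(A_t+cB_tK_t^\star).\end{aligned}\tag{6}$$
*If $\eta\rho\le1$, the limit satisfies $\|\Phi_{t,s}\|\le M\alpha^{t-s}$, where $M$ and $\alpha<1$ depend only on $L,\ell,\rho$.*

The initial gains need not be stabilizing, since every gain is admissible for small enough $\eta$. For $c>0$, the limit is $1/c$ times the LQR gain with input weight $\rho/c$. For $\rho=0$, it is the LQR gain of the real system along the reference.

Next let $\Delta=\max_t\max\{\|\hat A_t-A_t\|,\|\hat B_t-B_t\|\}$ and $\|K\|_\infty=\max_t\|K_t\|_F$.

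**Theorem 2.** *Let Assumption 1 hold, and fix $\eta\le\eta_0(L,\ell,\rho)$. There are positive constants $\Delta_0,r_0,C_0,M$ and $\alpha<1$, all independent of $T$, such that for $\Delta\le\Delta_0$ there is a gain $K^\Delta$ with*
$$\|K^\Delta-K^\star\|_\infty\le C_0\Delta,\qquad \max\{\|\Phi_{t,s}\|,\|\hat\Phi_{t,s}\|\}\le M\alpha^{t-s}.$$
*If $\|K^0-K^\star\|_\infty\le r_0$, then $\theta^k\to(u^*,K^\Delta)$ with high probability. The same holds from any $K^0$ with $\|G_{K^0}\|<\sqrt{2/\eta}$, provided $\Delta$ is below a threshold that may depend on $K^0$ and $T$.*

Along the reference, training thus produces the stability that [1] assumes.

### 6.2 Large Model Mismatch

Let $m=1$ and $\rho=0$, with one gain $K$ shared across time. Suppose the linearization $(A,B)$ is constant and controllable, and that the model error is *matched*:
$$\hat A=A+B\Lambda,\qquad \hat B=\beta B.$$
The row vector $\Lambda$ and the scalar $\beta>0$ are arbitrary. Errors in actuator strength, or in drag on the actuated coordinate, have this form.

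We replace the last state residual by $P^{1/2}y_T$, where $P\succeq I$ solves the LQR equation
$$P=I+A_\circ^\top PA_\circ,\qquad A_\circ=A-B(B^\top PB)^{-1}B^\top PA.$$
The two linearizations have the same state trajectories, so $P$ can be computed from the model. For $n=1$ we have $P=1$.

Define the polynomials
$$N=\operatorname{adj}(zI-A)B,\quad p_K=\det(zI-A-BK),\quad \hat p_K=\beta^{-1}\det(zI-\hat A-\hat BK).$$
The closed-loop responses are $N/p_K$ and $N/\hat p_K$. Since $p_K=p_0-KN$ and $\hat p_K=\hat p_0-KN$, the half-difference $d=(p_K-\hat p_K)/2$ does not depend on $K$. Put $\mu_K=(p_K+\hat p_K)/2$. For $K$ stabilizing both loops and $|z|=1$, set
$$\eta_K(z)=\frac{2\operatorname{Re}(p_K\overline{\hat p_K})}{|N|^2}=\frac{2(|\mu_K|^2-|d|^2)}{|N|^2},\qquad \bar\eta(K)=\min_{|z|=1}\eta_K(z).$$

We call $\bar\eta(K)$ the *step-size margin*. By Lemma 3, the update $I-\eta H_K$ contracts at every horizon if $\eta<\bar\eta(K)$, and has norm above one at long horizons if $\eta>\bar\eta(K)$. Let $\mathcal S_\eta$ be the set of gains that stabilize both loops and have $\bar\eta(K)>\eta$. Integrals below are averages over the unit circle.

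**Theorem 3.** *Suppose $\mathcal S_\eta$ is nonempty, and let $\mathcal C\subset\mathcal S_\eta$ be compact.*

*(a) The margin has a unique maximizer $K^\dagger$. This gain and its margin $\eta^\dagger$ are determined by*
$$\int\log\Big(|d|^2+\frac{\eta^\dagger}2|N|^2\Big)=2\log\frac{1+\beta}{2\beta},\qquad |\mu_{K^\dagger}|^2=|d|^2+\frac{\eta^\dagger}2|N|^2,\tag{7}$$
*with the roots of $\mu_{K^\dagger}$ in the open unit disc.*

*(b) For each $\epsilon>0$ and all large $T$, almost surely every limit $(u^*,K)$ of (2) with $K\in\mathcal C$ satisfies $|K-K^\dagger|\le\epsilon$.*

*(c) Suppose that $n=1$, or that*
$$\big|p_{K^\dagger}/\hat p_{K^\dagger}-3\big|<2\sqrt2\quad\text{on the unit circle}.\tag{8}$$
*Then there are gains $K^{(T)}\to K^\dagger$ such that, for large $T$, $\theta^k\to(u^*,K^{(T)})$ with high probability from every $K^0$ in a fixed neighborhood of $K^\dagger$. If $n=1$, this holds from every $K^0\in\mathcal C$.*

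The gain $K^\dagger$ does not depend on the step size actually used. It does depend on the model error, which the algorithm never estimates. Condition (8) is far from perturbative: the permitted disc for the ratio of modeled to real response contains real ratios from $0.18$ to $5.8$, and contains points with phase error $70^\circ$.

## 7 Limitations

Our results are local in the feedforward input and give no iteration bound. The drift can be very slow when a poor initial controller forces a tiny step size. We assume a fixed start, a feasible reference and isotropic scoring noise. Random starts, other noise covariances and neural parametrizations can change the drift. For large mismatch and $n\ge2$, we have not proved global attraction, or local attraction outside (8). Large unmatched errors and the multi-input analogue of Theorem 3 remain open. We report no experiments.

## References

[1] T. Westenbroek, J. Levy, D. Fridovich-Keil. Enabling efficient, reliable real-world reinforcement learning with approximate physics-based models. arXiv:2307.08168, 2023.

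[2] P. Abbeel, M. Quigley, A. Ng. Using inaccurate models in reinforcement learning. ICML, 2006.

[3] N. Heess et al. Learning continuous control policies by stochastic value gradients. NeurIPS, 2015.

[4] D. Owens, J. Hätönen, S. Daley. Robust monotone gradient-based discrete-time iterative learning control. Int. J. Robust Nonlinear Control, 2009.

[5] D. Liao-McPherson, E. Balta, A. Rupenyan, J. Lygeros. On robustness in optimization-based constrained iterative learning control. arXiv:2203.05291, 2022.

[6] H. Ma, M. Zeilinger, M. Muehlebach. Stochastic online optimization for cyber-physical and robotic systems. arXiv:2404.05318, 2024.

[7] C. Rohrs, L. Valavani, M. Athans, G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. IEEE Trans. Autom. Control, 1985.

[8] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

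[9] A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[10] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[11] D. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. IEEE Trans. Autom. Control, 1973.

[12] D. Mustafa, K. Glover. *Minimum Entropy $\mathcal H_\infty$ Control*. Springer, 1990.

[13] K. Zhang, X. Zhang, B. Hu, T. Başar. Derivative-free policy optimization for linear risk-sensitive and robust control design. arXiv:2101.01041, 2021.

[14] N. Razin et al. Implicit bias of policy gradient in linear quadratic control: extrapolation to unseen initial states. ICML, 2024.

[15] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[16] C. Byrnes, S. Gusev, A. Lindquist. A convex optimization approach to the rational covariance extension problem. SIAM J. Control Optim., 1998.

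[17] R. Gray. *Toeplitz and Circulant Matrices: A Review*. Now Publishers, 2006.

## A Proofs

Sections A.1 and A.2 prove the propositions, Sections A.3–A.5 prove the theorems, and Section A.6 contains three supporting lemmas.

### A.1 Proof of Proposition 1

We use the Poisson-equation method of stochastic approximation [15]. Locally uniformly in $K$,
$$r=G_Ke+O(|e|^2),\quad \hat J_v=\hat G_K+O(|e|),\quad \hat J_K=\hat E_K(e)+O(|e|^2),\tag{9}$$
where $\hat E_K$ is linear and all leading coefficients are smooth in $K$. The last expansion holds because a change $dK_t$ perturbs the feedback term by $dK_t\,y_t$, and $y=Y_Ke+O(|e|^2)$.

Let $\Psi_K$ be the linear map on symmetric matrices with $\Psi_K(ee^\top)=-\eta\hat E_K(e)^\top G_Ke$. A perturbation of the feedback term acts like a perturbation of $v_t$, and also enters the effort residual directly. Hence (4) says $f(K)=\Psi_K(\Sigma_K)$. From here on we use only (9) and this formula.

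With $s=|e|+\sigma$, one update gives
$$\begin{aligned}e^+&=(I-\eta H_K)e-\eta\sigma\hat G_K^\top\xi+O(s^2),\\ K^+&=K+\Psi_K(ee^\top)-\eta\sigma\hat E_K(e)^\top\xi+O(s^3).\end{aligned}\tag{10}$$

**Bounding the Fast Variable:** Fix a compact admissible set $\mathcal C$ and a small constant $\bar s$, and suppose $\delta\le\bar s$. Let $\nu$ be the first $k$ with $K^k\notin\mathcal C$ or $|e^k|>\bar s$. The norms $|e|_K^2=\sum_{j\ge0}|(I-\eta H_K)^je|^2$ vary smoothly with $K$, and $I-\eta H_K$ contracts them uniformly near $\mathcal C$. Since $K^+-K=O(s^2)$, there is $\lambda\in(0,1)$ with
$$|e^{k+1}|_{K^{k+1}}\le\lambda|e^k|_{K^k}+C\sigma_k\qquad(k<\nu).$$
Thus, for $k\le\nu$,
$$|e^k|+\sigma_k\le s_k:=C\Big(\lambda^k|e^0|+\sum_{j\le k}\lambda^{k-j}\sigma_j\Big).$$
Young's convolution inequality gives $\sum s_k^3\le C\delta^3$. Therefore $s_k\to0$ and $\sum s_k^4\le C\delta^4$. For small $\delta$, only an exit from $\mathcal C$ can trigger $\nu$.

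**Averaging:** Define $U_k=\Psi_{K^k}\mathcal L_{K^k}^{-1}(e^ke^{k\top})$. By (10),
$$e^+e^{+\top}-ee^\top=-\mathcal L_K(ee^\top)+\eta^2\sigma^2\hat G_K^\top\hat G_K+D+O(s^3),$$
where $D=O(s^2)$ has conditional mean zero. Changing $K^k$ to $K^{k+1}$ inside $U$ costs $O(s_k^4)$. The terms $\Psi_K(ee^\top)$ therefore cancel in the increment of $K^k+U_k$. Summing, for $k\le\nu$,
$$K^k=K^0+\sum_{j<k}\sigma_j^2f(K^j)+\varepsilon_k,\qquad \varepsilon_k=U_0-U_k+M_k+\sum_{j<k}O(s_j^3).\tag{11}$$
Here the stopped martingale $M$ has increments $O(s_k^2)$. By Doob's inequality, for each fixed $\epsilon_0>0$ we have $\sup_{k\le\nu}|\varepsilon_k|\le\epsilon_0$ with probability at least $1-C\delta^4$. Since $M$ is bounded in $L^2$, $\varepsilon_k$ converges almost surely on $\{\nu=\infty\}$.

**Following the Flow:** Let $\varphi$ be the flow of $f$. Consider a window $\tau_i\le\tau_k\le\tau_i+S$ with $k\le\nu$, on which the flow from $K^i$ stays in a fixed compact admissible set. Gronwall's inequality applied to (11) gives
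$$|K^k-\varphi_{\tau_k-\tau_i}(K^i)|\le C_S\sup_{i\le j\le k}\big(|\varepsilon_j-\varepsilon_i|+\sigma_j^2\big).\tag{12}$$
Taking $\mathcal C$ to be a compact neighborhood of $K([0,\bar\tau])$ proves (a).

For (b), choose a closed ball $\mathcal B$ about $K^\infty$ inside its basin. Compact subsets of the basin are attracted uniformly. We may therefore take $\mathcal C$, inside the basin, to be a compact neighborhood of the forward orbits of $\mathcal B\cup\{K^0\}$. After some time $S_0$, these orbits lie in the concentric ball of half the radius.

Divide time into windows with lengths in $[S_0,S_0+1]$. For small $\epsilon_0$ and $\delta$, induction with (12) shows that each window stays in $\mathcal C$ and ends in $\mathcal B$. Thus $\nu=\infty$ and $e^k\to0$. For every $S$, the right side of (12) now tends to zero as $i\to\infty$. Uniform attraction of $\mathcal C$ gives $K^k\to K^\infty$.

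For (c), the event is covered by countably many events on which the process, restarted at some index with some rational closed ball $\mathcal C$, has $\nu=\infty$. On each of these, (11) shows that $\sum\sigma_j^2f(K^j)$ converges almost surely. Since $\sum\sigma_j^2=\infty$, we get $f(K^\infty)=0$.

For (d), exact derivatives give $\hat E_K(e)=\partial_K(G_Ke)$ and $\Sigma_K=\frac\eta2(I-\frac\eta2H_K)^{-1}$. Hence $\langle f,dK\rangle=-\frac\eta2\operatorname{tr}(\Sigma_K\,dH_K)=-\frac\eta2\,dV$. ∎

### A.2 Proof of Proposition 2

Let $Z$ be the $T\times T$ lower shift and $a_\kappa=a-b\kappa$. Then $r=G_\kappa v$ with $G_\kappa=b\kappa(I-a_\kappa Z)^{-1}$, so (9) holds and $f=-\frac\eta2V'$. For $0<\kappa\le\kappa^0$ we have $|a_\kappa|<1$.

Put $w=1/(b\kappa)$, so that $G_\kappa^{-1}=w(I-aZ)+Z$. Then
$$\frac{d}{dw}(G_\kappa G_\kappa^\top)^{-1}=w(I-a_\kappa Z)^\top(\Theta+\Theta^\top)(I-a_\kappa Z),$$
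where $\Theta=(I-aZ)(I-a_\kappa Z)^{-1}$. The symbol of the Toeplitz matrix $\Theta+\Theta^\top$ has the sign of $1+aa_\kappa-(a+a_\kappa)\cos\omega$. The extreme values of this expression are $(1-a)(1-a_\kappa)\ge0$ and $(1+a)(1+a_\kappa)>0$. So $\Theta+\Theta^\top\succ0$.

It follows that $G_\kappa G_\kappa^\top$ has positive definite derivative in $\kappa$. All of $(0,\kappa^0]$ is therefore admissible, and $V'>0$ there. The flow reaches every smaller positive value in finite time, and Proposition 1(a) applies. ∎

### A.3 Proof of Theorem 1

Each $B_t$ is injective, so $H_K=G_K^\top G_K\succ0$. This gives the description of the admissible set.

That set is bounded. Indeed, suppose the gains before time $t\ge\ell$ are bounded. Any unit state $y$ can then be reached at time $t$ in (3) with a bounded $e$ that vanishes from time $t$ on. Thus $|(A_t+B_tK_t)y|\le\sqrt{2/\eta}\,|e|$, which bounds $K_t$.

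Since $V\ge0$ and $V\to\infty$ at the boundary, its sublevel sets are compact and it has a minimizer. In the notation of Lemma 1, the critical points are the solutions of $E_t=0$ for all $t\ge\ell$. Using $B_t^\top\tilde P_{t+1}=W_t^{-1}B_t^\top P_{t+1}$, this equation reads
$$(\rho W_t+B_t^\top P_{t+1}B_t)K_t=-B_t^\top P_{t+1}A_t.$$
The matrix on the left is positive definite and equals $\rho I+cB_t^\top P_{t+1}B_t$. Moreover, $E_t=0$ gives
$$P_t=I+A_t^\top\tilde P_{t+1}A_t^{cl},\qquad \tilde P_{t+1}A_t^{cl}=P_{t+1}(A_t+cB_tK_t).$$
This is (6), so the critical point is unique. It is therefore globally asymptotically stable for the gradient flow, and Proposition 1(b,d) gives convergence.

If $\eta\rho\le1$, then $c\in[\frac12,1]$ and $P_t$ is the LQR value matrix for input weight $\rho/c\le2\rho$. Steering to zero in $\ell$ steps, or applying no input if fewer steps remain, shows $I\preceq P_t\preceq\bar pI$ with $\bar p=\bar p(L,\ell,\rho)$. By (6), the gains are uniformly bounded. By Lemma 1,
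$$(A_t^{cl})^\top P_{t+1}A_t^{cl}\preceq P_t-I\preceq(1-1/\bar p)P_t.$$
This gives exponential decay. The first $\ell$ steps change only the constant $M$. ∎

### A.4 Proof of Theorem 2

The last paragraph of A.3 also applies to the ordinary LQR gain, which is (6) with $c=1$. It gives a bound $\|G_K\|\le\Gamma(L,\ell,\rho)$ for that gain, and for $K^\star$ whenever it exists and $\eta\rho\le1$. Take $\eta_0=\min\{\Gamma^{-2},1/\rho\}$. The LQR gain is then admissible, so $K^\star$ exists and $\eta H_{K^\star}\preceq I$.

Solving (3) for $e_t$ gives $|e|\le C|G_{K^\star}e|$. Hence $\|I-\eta H_{K^\star}\|\le1-\eta/C^2$, and Lemma 2 applies at $K^\star$ with the exact model.

Let $\mathcal J$ be the Jacobian of the exact drift at $K^\star$. There $E_t=0$, so
$$dP_t=(A_t^{cl})^\top d\tilde P_{t+1}A_t^{cl}.$$
Backward induction gives $dP_t=0$ for $t\ge\ell$. By Lemma 1,
$$(\mathcal J\,dK)_t=-\tfrac{\eta^2}2\big(\rho I+B_t^\top\tilde P_{t+1}B_t\big)\,dK_t\,X_t.$$
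The left factor is at least $I/L$. Also $X_t\succeq[Y_KY_K^\top]_{tt}$, which is uniformly positive by reachability and boundedness of the gains. Thus $\mathcal J$ is block diagonal, with self-adjoint blocks at most $-2\lambda$ for some $\lambda>0$ independent of $T$. In the norm $\|\cdot\|_\infty$, we have $\|e^{\tau\mathcal J}\|\le e^{-2\lambda\tau}$ and $\|\mathcal J^{-1}\|\le1/(2\lambda)$.

Now let $f$ be the drift with the inexact model. By Lemma 2, we can choose $r_0,\Delta_0$ independently of $T$ so that
$$\|f(K^\star)\|_\infty\le C\Delta\le\lambda r_0,\qquad \|Df(K)-\mathcal J\|\le\lambda\quad\text{for }\|K-K^\star\|_\infty\le3r_0.$$
The map $K\mapsto K-\mathcal J^{-1}f(K)$ is a $\frac12$-contraction of this ball into itself. Its fixed point $K^\Delta$ lies within $C\Delta/\lambda$ of $K^\star$. Variation of constants and Gronwall's inequality give
$$\|K(\tau)-K^\Delta\|_\infty\le e^{-\lambda\tau}\|K(0)-K^\Delta\|_\infty$$
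whenever the initial distance is at most $2r_0$. Proposition 1(b) now applies.

The real and modeled closed-loop matrices at $K^\Delta$ differ by $O(\Delta)$ from those in Theorem 1. Expanding their products gives the bound $M(\alpha+CM\Delta)^{t-s}$, which decays after shrinking $\Delta_0$.

Finally, the exact flow from any admissible $K^0$ enters the ball of radius $r_0/2$ about $K^\star$ in finite time. By continuous dependence, the inexact flow enters the ball of radius $r_0$ when $\Delta$ is small. ∎

### A.5 Proof of Theorem 3

Call a polynomial *stable* if its roots lie in the open unit disc. By controllability, the entries of $N$ form a basis of the real polynomials of degree below $n$. In particular $N$ never vanishes, and $K\mapsto\mu_K$ is a bijection onto the real polynomials of degree $n$ with leading coefficient $\mu_\infty=(1+\beta)/(2\beta)$.

**Part (a):** If $\bar\eta(K)>0$, then $|d|<|\mu_K|$ on the circle, and $\mu_K$ is stable by Rouché's theorem. Jensen's formula gives
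$$2\log\mu_\infty=\int\log\big(|d|^2+\tfrac12\eta_K|N|^2\big)\ge\int\log\big(|d|^2+\tfrac12\bar\eta(K)|N|^2\big).$$
As a function of $\bar\eta>0$, the last integral is continuous, strictly increasing and unbounded. So the first equation in (7) has a unique positive solution $\eta^\dagger$. Moreover $\bar\eta(K)\le\eta^\dagger$, with equality exactly when $\eta_K$ is constant.

By the Fejér–Riesz theorem, there is a unique stable real polynomial of degree $n$ with positive leading coefficient and squared modulus $|d|^2+\frac12\eta^\dagger|N|^2$. By Jensen's formula its leading coefficient is $\mu_\infty$, so it equals $\mu_{K^\dagger}$ for a unique $K^\dagger$. By Rouché's theorem, $\mu_{K^\dagger}\pm d$ are stable.

**Part (b):** By Lemma 3 and Proposition 1(c), it suffices to show that $K^\dagger$ is the only zero in $\mathcal S_\eta$ of
$$f_\infty(K)=-\eta^2\int S_K\operatorname{Re}(N/\hat p_K)^\top,\qquad S_K=\frac1{\eta_K-\eta}.\tag{13}$$
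Since $N/\hat p_K$ is stable and strictly proper, it has mean zero. Hence $f_\infty(K^\dagger)=0$.

For the converse we use a positivity argument of the kind found in rational covariance extension [16]. Suppose $f_\infty(K)=0$, drop the subscript, and put $\bar S=\int S$. Then
$$\int(S-\bar S)\,\frac{\operatorname{Re}(g\,\overline{\hat p})}{|\hat p|^2}=0\tag{14}$$
for every real polynomial $g$ of degree below $n$. It also holds for $g=\hat p$, and hence for all $g$ of degree at most $n$.

The map $g\mapsto\operatorname{Re}(g\overline{\hat p})$ takes these polynomials to cosine polynomials of degree at most $n$. It is injective: if $\operatorname{Re}(g/\hat p)=0$ on the circle, then $g/\hat p$, being analytic outside the disc and at infinity, is an imaginary constant and so is zero. Both spaces have dimension $n+1$, so the map is onto.

Now $w=|N|^2(\eta_K-\eta)$ is a positive cosine polynomial of degree at most $n$. The function $(S-\bar S)w=|N|^2-\bar Sw$ is also a cosine polynomial of degree at most $n$. Choosing $g$ with this image in (14) yields
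$$\int(S-\bar S)^2\frac{w}{|\hat p|^2}=0.$$
Thus $\eta_K$ is constant, and $K=K^\dagger$.

**Part (c), Under Condition (8):** At $K^\dagger$, put $\zeta=d/\mu$. Since $p/\hat p=(1+\zeta)/(1-\zeta)$, condition (8) says $|\zeta|^2<\frac12$.

Take a nonzero real row vector $R$ and write $RN/\hat p=\phi_1+i\phi_2$. We have $\hat p=\mu(1-\zeta)$ and $|\mu|^2(1-|\zeta|^2)=\frac12\eta^\dagger|N|^2$. So the derivative of $\eta_K$ in direction $R$ is
$$-\frac{4\operatorname{Re}(\bar\mu RN)}{|N|^2}=-\frac{2\eta^\dagger}{1-|\zeta|^2}\big((1-\operatorname{Re}\zeta)\phi_1+(\operatorname{Im}\zeta)\phi_2\big).$$
Differentiating $N/\hat p_K$ in (13) contributes nothing, because $S_{K^\dagger}$ is constant and $N/\hat p_K$ always has mean zero. Therefore
$$\langle Df_\infty(K^\dagger)R,R\rangle=-\frac{2\eta^2\eta^\dagger}{(\eta^\dagger-\eta)^2}\int\frac{(1-\operatorname{Re}\zeta)\phi_1^2+(\operatorname{Im}\zeta)\phi_1\phi_2}{1-|\zeta|^2}.$$
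The function $(RN/\hat p)^2$ also has mean zero, so $\int\phi_1^2=\int\phi_2^2$. Adding $\frac12\int(\phi_2^2-\phi_1^2)=0$ turns the last integral into
$$\int\frac{|1-\zeta|^2\phi_1^2+2(\operatorname{Im}\zeta)\phi_1\phi_2+(1-|\zeta|^2)\phi_2^2}{2(1-|\zeta|^2)}.$$
The numerator is a positive definite form, because
$$(\operatorname{Im}\zeta)^2=\big(\operatorname{Im}[\bar\zeta(1-\zeta)]\big)^2\le|\zeta|^2|1-\zeta|^2<(1-|\zeta|^2)|1-\zeta|^2.$$
So $Df_\infty$ has negative definite symmetric part on a closed ball about $K^\dagger$. By Lemma 3, the same holds for $D(f/T)$, uniformly for large $T$, while $f(K^\dagger)/T\to0$. The flow of $f$ thus maps this ball into itself and contracts it to a zero $K^{(T)}$, with $K^{(T)}\to K^\dagger$. Proposition 1(b) applies.

**Part (c), Scalar Systems:** Write $a_K=a+bK$ and $\hat a_K=\hat a+\hat bK$. Then
$$\eta_K(e^{i\omega})=\frac{2}{b\hat b}\big(1+a_K\hat a_K-(a_K+\hat a_K)\cos\omega\big),$$
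so $K^\dagger=-(a+\hat a)/(b+\hat b)$. The extreme values are $2(1\mp a_K)(1\mp\hat a_K)/(b\hat b)$. Each is monotone in $K$ while both loops are stable, so $\mathcal S_\eta$ is an interval.

Write $\eta_K-\eta=c_0-c_1\cos\omega$. Set $c_2=(c_0^2-c_1^2)^{1/2}$ and $\lambda=c_1/(c_0+c_2)\in(-1,1)$. Substituting the expansions
$$S_K=c_2^{-1}\sum_{j\in\mathbb Z}\lambda^{|j|}z^j,\qquad N/\hat p_K=\hat b\sum_{j\ge1}\hat a_K^{j-1}z^{-j}$$
into (13), and using $\hat bc_1=2(1+\beta)(K-K^\dagger)$, gives
$$f_\infty(K)=-\frac{2\eta^2(1+\beta)}{c_2(c_0+c_2)(1-\lambda\hat a_K)}\,(K-K^\dagger).$$
The fraction is smooth and positive. Choose a compact interval in $\mathcal S_\eta$ whose interior contains $\mathcal C$ and $K^\dagger$. By Lemma 3, for large $T$ the drift has exactly one zero $K^{(T)}$ in this interval and points toward it, and $K^{(T)}\to K^\dagger$. Proposition 1(b) completes the proof. ∎

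### A.6 Supporting Lemmas

The first lemma is the risk-sensitive gradient formula of [13, Lemma 2.2], adapted to (3).

**Lemma 1.** *Let the derivatives be exact and $K$ admissible. Starting from $P_T=I$, define*
$$\begin{aligned}W_t&=I-\tfrac\eta2B_t^\top P_{t+1}B_t,\\ \tilde P_{t+1}&=P_{t+1}+\tfrac\eta2P_{t+1}B_tW_t^{-1}B_t^\top P_{t+1},\\ P_t&=I+\rho K_t^\top K_t+(A_t^{cl})^\top\tilde P_{t+1}A_t^{cl}.\end{aligned}$$
*Then $W_t\succ0$ and $\nabla_{K_t}V=\eta E_tX_t$, where*
$$E_t=\rho K_t+B_t^\top\tilde P_{t+1}A_t^{cl},\qquad X_t=\big[Y_K(I-\tfrac\eta2H_K)^{-1}Y_K^\top\big]_{tt}.$$

*Proof.* For standard Gaussian $e$, we have $\exp(V/2)=\mathbb E\exp(\frac\eta4|G_Ke|^2)<\infty$. Integrate out $e_{T-1},\dots,e_t$ in turn. Finiteness forces each $W_s\succ0$. Completing squares leaves the factor $\prod_{s\ge t}\det W_s^{-1/2}$ and replaces the cost from time $t$ onward by $y_t^\top P_ty_t$.

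Only $P_t$ now depends on $K_t$. After normalization, the weight $\exp(\frac\eta4|G_Ke|^2)$ gives $e$ covariance $(I-\frac\eta2H_K)^{-1}$, and gives $y_t$ covariance $X_t$. Varying $K_t$ therefore yields $dV=\frac\eta2\operatorname{tr}(X_t\,dP_t)$, with $dP_t=dK_t^\top E_t+E_t^\top dK_t$. ∎

**Lemma 2.** *Suppose that at a point $(K,\hat A,\hat B)$ all system matrices and gains are bounded, both closed loops are exponentially stable, and $\|I-\eta H_K\|\le\lambda<1$, with constants independent of $T$. Then, on a sup-norm ball about this point whose radius is independent of $T$, the gains are admissible, and $(f_t)_t$ and its first two derivatives are bounded in sup norm independently of $T$.*

*Proof.* Represent each matrix sequence by a block diagonal matrix. Its operator norm is equivalent to the sup norm of the sequence, uniformly in $T$. Let $Z$ be the block shift. Formula (4) is built from sums, products, transposes, extraction of diagonal blocks and three inverses:
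$$(I-Z\mathbf A^{cl})^{-1},\qquad(I-Z\hat{\mathbf A}^{cl})^{-1},\qquad\mathcal L_K^{-1}.$$
At the given point, the first two have norm at most $M/(1-\alpha)$, and the third at most $1/(1-\lambda^2)$. By Neumann series, they stay bounded on a ball of fixed radius, on which we may also keep $\|I-\eta H_K\|\le(1+\lambda)/2$. The product rule and $d(Q^{-1})=-Q^{-1}(dQ)Q^{-1}$ then bound the derivatives. ∎

**Lemma 3.** *In the setting of Section 6.2, on each compact subset of $\mathcal S_\eta$ we have $\|I-\eta H_K\|\le\lambda<1$ for all $T$, and $f/T$ converges in $C^1$ to the function $f_\infty$ in (13). If $K$ stabilizes both loops and $\eta>\bar\eta(K)$, then $\|I-\eta H_K\|>1$ for large $T$.*

*Proof.* For $g=\sum_jg_jz^{-j}$, let $\mathcal T(g)=(g_{t-s})$ be its $T\times T$ Toeplitz matrix. For symbols with summable coefficients, we use the standard facts [17]
$$\|\mathcal T(g)\|\le\max|g|,\qquad \frac1T\operatorname{tr}\prod_i\mathcal T(g^{(i)})\to\int\prod_ig^{(i)}.\tag{15}$$
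The norm bound also holds for row-valued symbols, and $\mathcal T$ is multiplicative on causal symbols.

Every linearized trajectory of either system has the form $y_{t+1}=A_\circ y_t+Bw_t$. Since $B^\top PA_\circ=0$, the equation for $P$ telescopes to
$$\sum_{t=1}^{T-1}|y_t|^2+y_T^\top Py_T=B^\top PB\sum_{t<T}w_t^2.$$
The same equation shows that $q=(B^\top PB)^{1/2}\det(zI-A_\circ)$ is stable. Letting $T\to\infty$ and using Parseval's identity gives $|q|=|N|$ on the circle.

The map from $e$ to $(B^\top PB)^{1/2}w$ is $\mathcal T(q/p)$ for the real system and $\mathcal T(q/\hat p)$ for the model. By polarization,
$$H=\mathcal T(q/\hat p)^\top\mathcal T(q/p),\qquad \hat G^\top\hat G=\mathcal T(q/\hat p)^\top\mathcal T(q/\hat p).$$
Substituting $p=\mu+d$ and $\hat p=\mu-d$ into $H^{-1}=\mathcal T(p/q)\mathcal T(\hat p/q)^\top$ gives, for $K\in\mathcal S_\eta$,
$$H^{-1}+H^{-\top}-\eta I=2\,\mathcal T(\mu/q)(I-QQ^\top)\mathcal T(\mu/q)^\top,$$
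where $Q=\big[\mathcal T(d/\mu),\ \sqrt{\eta/2}\,\mathcal T(q/\mu)\big]$. Here
$$\|Q\|^2\le\max_{|z|=1}\frac{|d|^2+\frac\eta2|N|^2}{|\mu|^2}<1.$$
Both $H$ and $\mathcal T(\mu/q)$ have uniformly bounded inverses. Hence
$$I-(I-\eta H)^\top(I-\eta H)=\eta H^\top(H^{-1}+H^{-\top}-\eta I)H$$
is uniformly positive definite, which proves the contraction.

The symbol associated with $H$ is $h=|N|^2/(p\overline{\hat p})$, and
$$1-|1-\eta h|^2=\eta|h|^2(\eta_K-\eta).\tag{16}$$
The series $\Sigma=\eta^2\sum_j(I-\eta H)^j\hat G^\top\hat G(I-\eta H^\top)^j$ converges geometrically, uniformly in $T$. We may therefore apply (15) term by term, which replaces $\Sigma$ by the symbol
$$s=\frac{\eta^2|N/\hat p|^2}{1-|1-\eta h|^2}=\frac{\eta|p|^2}{|N|^2(\eta_K-\eta)}.$$
By (4), the $i$th entry of $f/T$ is $-\frac\eta T\operatorname{tr}\big(H\Sigma\,\mathcal T(N_i/p)^\top\big)$. It converges to $-\eta\int hs\,\overline{N_i/p}$, which is the $i$th entry of (13). Lemma 2 bounds the first two derivatives of $f/T$ locally uniformly, so the Arzelà–Ascoli theorem gives convergence in $C^1$.

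Finally, if $\eta>\bar\eta(K)$, then (16) gives $\int|1-\eta h|^{2j}>1$ for some $j$. Applying (15) to $\big((I-\eta H)^\top(I-\eta H)\big)^j$ shows that $\|I-\eta H\|>1$ for large $T$. ∎
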